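\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\setcitestyle{square}

\begin{document}

\begin{frontmatter}

\title{A short proof of Feige's small deviation inequality: Resampling and one covariance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\dots,X_n\geq -1$ be independent random variables with mean zero. Guo, He, Ling and Liu \cite{GHLL} showed that $\Prob[\sum_{i=1}^n X_i\leq 1]\geq 0.1798$, and the optimal constant $1/e$ was obtained in 2026. We give a short, self-contained proof with the optimal constant. Resampling the summands produces a polynomial $K$ with $K(0)=\Prob[\sum_{i=1}^n X_i<1]\cdot K(1)$, and an elementary bound for a single random variable shows that $K'\leq K$ on $[0,1]$. The proof needs no reduction to two-point distributions, no iteration and no numerical computation.
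\end{abstract}

\begin{keyword}
Feige's inequality \sep small deviations \sep independent random variables \sep resampling
\end{keyword}

\end{frontmatter}

\section{Introduction}

We consider lower bounds, uniform in $n$, for
\begin{equation}\label{problem}
p=\Prob[S<1],\qquad S=\sum_{i=1}^n X_i,
\end{equation}
where the $X_i$ are independent, $\E[X_i]=0$ and $X_i\geq -1$. The standard tail estimates are of little use here. Markov's inequality for $S+n$ gives only $p\geq 1/(n+1)$, and the inequalities of Chebyshev and Hoeffding need control of the variances or of the ranges.

\begin{table*}
\caption{Lower bounds for the probability (\ref{problem}) and their proofs.}
\label{tab}
\centering
\begin{tabular}{lcl}
\hline
Reference & Bound & Method\\
\hline
Feige \cite{Feige} & $1/13$ & two-point reduction and further transformations\\
He, Zhang and Zhang \cite{HZZ} & $1/8$ & first, second and fourth moments\\
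Garnett \cite{Garnett} & $0.14$ & first four moments\\
Guo, He, Ling and Liu \cite{GHLL} & $0.1798$ & moment problems and the Berry--Esseen theorem\\
Fu et al.\ \cite{Fu}; Nie and Wei \cite{NW} & $1/e$ & Vlassis--Thomas theorem and convex geometry\\
Ling \cite{Ling}; Han and Nie \cite{HN} & $1/e$ & proof of Samuels' conjecture\\
Milojevi\'c and Sudakov \cite{MS} & $1/e$ & two-point reduction and a sequence of safe moves\\
Theorem \ref{main} below & $1/e$ & the differential inequality $K'\leq K$\\
\hline
\end{tabular}
\end{table*}

Feige \cite{Feige} proved $p\geq 1/13$ and conjectured $p\geq 1/e$. After improvements in \cite{HZZ,Garnett}, Guo, He, Ling and Liu \cite[Theorem 4.4]{GHLL} obtained
\begin{equation}\label{target}
\Prob[S\leq 1]\geq 0.1798.
\end{equation}
They pass to two-point distributions, set aside the variables with large values, and treat the rest with the Berry--Esseen theorem and numerically solved semidefinite programs.

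The conjecture was settled in 2026 (see Table \ref{tab}). Fu et al.\ \cite{Fu} and Nie and Wei \cite{NW} deduced it from a theorem of Vlassis and Thomas \cite{VT} and inequalities of Gr\"unbaum type. Ling \cite{Ling} then proved the more general conjecture of Samuels, and Han and Nie \cite{HN} simplified and refined his result. The simplest earlier proof known to us comes from this second line of work and is due to Milojevi\'c and Sudakov \cite{MS}. It first reduces to two-point distributions by approximation and linear programming. One lemma then bounds the change in $p$ when a variable is replaced by its lower value, and another shows that some replacement is ``safe'', in that it does not increase $\E[S\mid S<1]$. Finally the safe replacements are iterated and the resulting product is estimated.

This paper proves $p\geq 1/e$, and hence (\ref{target}), by a more direct argument that leaves the distributions unchanged. The contribution is the proof, since the bound is known. It goes as follows.
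\begin{itemize}
\item Keep each $X_i$ with probability $\rho$, and otherwise replace it by an independent copy. Call the new sum $T$, and put $K(\rho)=\E[-S\,\one_{\{S<1,\,T<1\}}]$.
\item The derivative $K'$ is a sum of $n$ averaged covariances, one for each variable. We bound each of them (Section \ref{one}), and the bounds add up to $K$ (Section \ref{many}).
\item Hence $K(1)\leq eK(0)$, while independence gives $K(0)=pK(1)$ (Section \ref{end}).
\end{itemize}

The coupling of $S$ and $T$ is the usual one in the study of noise sensitivity \cite{BKS,GS}, and we differentiate as in the Margulis--Russo formula (see \cite{GS}). A related covariance identity appears in Chatterjee \cite{Chatterjee}. Our starting point was the proof of the Khinchin--Kahane inequality by Lata{\l}a and Oleszkiewicz \cite{LO}, which applies the generator of this resampling to a convex function of a sum. The conditional mean $\E[S\mid S<1]=-K(1)/p$ is also the central quantity in \cite{HN,MS}. No result from these works is used below.

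\section{A covariance bound for one random variable}\label{one}

\begin{prop}\label{cov}
Let $X\geq -1$ have mean zero, and let $a,b\in\mathbb{R}$. Put $A=\{X<a\}$, $B=\{X<b\}$ and $f=(a-1-X)\one_A$. Then
\begin{equation*}
\Cov(f,\one_B)\leq \Prob[A]\,\E[-X\one_B]\leq \E[-X\one_{A\cap B}].
\end{equation*}
\end{prop}

\noindent{\bf Proof.}
Let $\alpha=\Prob[A]$ and $\beta=\Prob[B]$. We may assume $\alpha>0$, since otherwise all three terms vanish. As $\E[X]=0$, we can write
\begin{align*}
u&=\E[-X\one_A]=\E[X\one_{\{X\geq a\}}],\\
v&=\E[-X\one_B]=\E[X\one_{\{X\geq b\}}].
\end{align*}
In each line one of the two integrands is nonnegative, so $u,v\geq 0$. Together with $-X\leq 1$, these formulas also give
\begin{equation}\label{facts}
a(1-\alpha)\leq u\leq\alpha,\qquad b(1-\beta)\leq v\leq\beta.
\end{equation}
In particular, $\E[f]=(a-1)\alpha+u\leq a\alpha$.
\begin{itemize}
\item If $a\leq b$, then $A\subseteq B$, and (\ref{facts}) gives
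\begin{equation*}
\Cov(f,\one_B)=(1-\beta)\,\E[f]\leq(1-\beta)\,b\alpha\leq\alpha v.
\end{equation*}
Since $X$ is larger on $B\setminus A$ than on $A$, the conditional means of $-X$ satisfy $v/\beta\leq u/\alpha$. Thus $\alpha v\leq u=\E[-X\one_{A\cap B}]$.
\item If $a>b$, then $B\subseteq A$, and (\ref{facts}) gives
\begin{align*}
\Cov(f,\one_B)&=(a-1)\beta+v-\beta\big((a-1)\alpha+u\big)\\
&=v-\beta(1-\alpha)+\beta\big(a(1-\alpha)-u\big)\\
&\leq v-v(1-\alpha)=\alpha v.
\end{align*}
Finally, $\alpha v\leq v=\E[-X\one_{A\cap B}]$. \qed
\end{itemize}

\section{A differential inequality from resampling}\label{many}

Let $X_1,\dots,X_n$ be as in (\ref{problem}), and let $0\leq\rho\leq 1$. Form independent pairs $(X_i,Y_i)$ by tossing an independent coin for each $i$: with probability $\rho$ set $Y_i=X_i$, and otherwise let $Y_i$ be an independent copy of $X_i$. Define
\begin{equation*}
T=\sum_{i=1}^nY_i,\qquad I=\one_{\{S<1,\,T<1\}},\qquad K(\rho)=\E[-SI].
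\end{equation*}
The expectation is finite because $|SI|\leq n$.

\begin{theorem}\label{ode}
$K$ is a polynomial, and $K'\leq K$ on $[0,1]$.
\end{theorem}

\noindent{\bf Proof.}
Give the $i$-th coin its own parameter $\rho_i$. Then $\E[-SI]$ is affine in each $\rho_i$. So $K$ is a polynomial, and $K'(\rho)=\sum_{i=1}^n D_i$, where $D_i$ is the partial derivative of $\E[-SI]$ in $\rho_i$ at $(\rho,\dots,\rho)$.

Fix $i$, and let $\E_i$ denote expectation over $(X_i,Y_i)$ with the other pairs held fixed. Use the notation of Proposition \ref{cov} with
\begin{equation*}
X=X_i,\qquad a=1-\sum_{j\neq i}X_j,\qquad b=1-\sum_{j\neq i}Y_j.
\end{equation*}
Then $-S=a-1-X_i$ and $I=\one_{\{X_i<a\}}\one_{\{Y_i<b\}}$. Splitting according to the $i$-th coin, we get
\begin{align}
\E_i[-SI]&=\rho_i\,\E_i[f\one_B]+(1-\rho_i)\,\E_i[f]\,\E_i[\one_B],\label{first}\\
\E_i[-Y_iI]&=\rho_i\,\E_i[-X\one_{A\cap B}]\nonumber\\
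&\qquad+(1-\rho_i)\,\E_i[\one_A]\,\E_i[-X\one_B].\label{second}
\end{align}
The coefficient of $\rho_i$ in (\ref{first}) is $\Cov(f,\one_B)$. By Proposition \ref{cov}, (\ref{second}) is a convex combination of two upper bounds for this covariance. Averaging over the other pairs gives $D_i\leq\E[-Y_iI]$, and summing over $i$ gives
\begin{equation*}
K'(\rho)\leq\E[-TI]=\E[-SI]=K(\rho),
\end{equation*}
because $(S,T)$ and $(T,S)$ have the same distribution. \qed

\section{Application: Feige's inequality with the optimal constant}\label{end}

\begin{theorem}\label{main}
If $X_1,\dots,X_n\geq -1$ are independent and have mean zero, then their sum $S$ satisfies
\begin{equation*}
\Prob[S\leq 1]\geq\Prob[S<1]\geq\frac1e>0.1798.
\end{equation*}
\end{theorem}

\noindent{\bf Proof.}
We may assume that $p=\Prob[S<1]$ is less than $1$. At $\rho=1$ we have $T=S$, so $\E[S]=0$ gives
\begin{equation*}
K(1)=\E[-S\one_{\{S<1\}}]=\E[S\one_{\{S\geq 1\}}]\geq 1-p>0.
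\end{equation*}
At $\rho=0$ the sum $T$ is an independent copy of $S$, so $K(0)=pK(1)$. By Theorem \ref{ode}, $e^{-\rho}K(\rho)$ is nonincreasing. Therefore
\begin{equation*}
K(1)\leq eK(0)=ep\,K(1),
\end{equation*}
and $p\geq 1/e$. \qed

\medskip
Feige's extremal example shows why no constant is lost. Let each $X_i$ equal $n$ with probability $1/(n+1)$, and $-1$ otherwise. Then $p=(1+1/n)^{-n}$, which tends to $1/e$, and $K(\rho)/K(0)=(1+\rho/n)^n$, which tends to $e^{\rho}$.

\section{Summary}

The bound (\ref{target}) of Guo, He, Ling and Liu, with $1/e$ in place of $0.1798$, follows from Proposition \ref{cov} and one differentiation. The argument treats all distributions at once, including those of infinite variance. The appendix, which is not needed for Theorem \ref{main}, shows that the same computation also gives the sharp bound for fixed $n$ stated in \cite[Theorem 2]{MS}. We have not recovered Samuels' inequality for unequal means \cite{Ling,HN}. It is natural to ask whether resampling the variables at different rates would do so.

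\appendix
\section{The sharp bound for fixed $n$}

\noindent{\bf Theorem A.1.}
{\it Under the assumptions of Theorem \ref{main}, for every $\delta\geq 1$,}
\begin{equation*}
\Prob[S<\delta]\geq\Big(1-\frac{1}{n+\delta}\Big)^n.
\end{equation*}

\noindent{\bf Proof.}
In the setting of Proposition \ref{cov}, let $g=f+\one_A=\max\{a-X,0\}$. Since $\E[g]\geq\max\{a,0\}$, we have $g-\E[g]\leq -X\one_A$ pointwise. Hence
\begin{equation}\label{extra}
\Cov(g,\one_B)\leq\E[-X\one_{A\cap B}].
\end{equation}
Now redefine $p=\Prob[S<\delta]$ and $I=\one_{\{S<\delta,\,T<\delta\}}$, and put
\begin{equation*}
K(\rho)=\E[(\delta-1-S)I],\qquad N(\rho)=\E[I].
\end{equation*}
Repeat the proof of Theorem \ref{ode} with $a=\delta-\sum_{j\neq i}X_j$ and $b=\delta-\sum_{j\neq i}Y_j$. Given the other pairs, the contribution of the $i$-th pair to $K'+\rho N'$ is
\begin{equation*}
\rho\,\Cov(g,\one_B)+(1-\rho)\,\Cov(f,\one_B).
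\end{equation*}
By (\ref{extra}), Proposition \ref{cov} and (\ref{second}), this is at most $\E_i[-Y_iI]$. Averaging, summing and using symmetry, we obtain
\begin{equation}\label{finer}
K'+\rho N'\leq\E[-SI]=K-(\delta-1)N.
\end{equation}

Let $c=n+\delta-1$ and $M=cN-K=\E[(n+S)I]$. Since $n+S\geq 0$, we have $0\leq M(\rho)\leq M(1)$. Multiplying (\ref{finer}) by $c$ and substituting $cN=M+K$ gives
\begin{equation*}
(c+\rho)K'-nK\leq-\rho M'-(\delta-1)M\leq-\rho M'.
\end{equation*}
The function $w(\rho)=\rho(c+\rho)^{-n-1}$ vanishes at $0$, and it is nondecreasing on $[0,1]$ because $c\geq n$. Divide the last inequality by $(c+\rho)^{n+1}$ and integrate, using integration by parts on the right:
\begin{align*}
\frac{K(1)}{(c+1)^n}-\frac{K(0)}{c^n}&\leq-\int_0^1wM'\,d\rho\\
&=-\int_0^1w'(\rho)\big(M(1)-M(\rho)\big)\,d\rho\leq 0.
\end{align*}
As before, $K(0)=pK(1)$, and $K(1)=(\delta-1)p+\E[S\one_{\{S\geq\delta\}}]$ is positive if $p<1$. Thus $p\geq(c/(c+1))^n$. \qed

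\end{document}
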